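# Differential flatness of road vehicles with elastic tires: a criterion for nonholonomic tire models

Claude

*Autonomous unpublished manuscript*

**Abstract** Single track models of automobiles are studied in which the rear tire has finitely many deformation states. The deformation rates are linear in the velocities, the tire force is a function of the deformation, and the inputs are the longitudinal force and the front lateral force. The tire law is assumed to be analytic, to remain defined when the standing vehicle is turned through any angle, and to relax exponentially in straight rolling. For this class, a necessary and sufficient condition for differential flatness is proved. It consists of two Lie bracket identities and a rank condition. When it fails, the general motion cannot be expressed by finitely many derivatives of any number of free functions of time. It always fails for linear deformation dynamics. Among the one-state tires with relaxation length $\sigma$ and contact half-length $h$, exactly one law passes, and only if the center of percussion lies $\sigma+h$ ahead of the rear axle. The flat output is then the position of the leading edge of the contact patch.

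**Keywords** Vehicle dynamics and control · Differential flatness · Nonholonomic system · Elastic tire

## 1 Introduction

Whether the solutions of an underdetermined differential equation can be written down without integration is a question that goes back to Monge. Hilbert showed in 1912 that the answer can be negative [1], and Cartan settled the case of one free function two years later [2]. The question entered control theory in the 1990s under the name of *differential flatness* [3]. Wheeled vehicles were among its first applications: the motion of a car with any number of trailers can be recovered from the track of the last axle [4].

Qin, Zhang, Takács, Stépán and Orosz [5] derived a family of automobile models with skates and rigid wheels. They point to flatness as a reason why such nonholonomic models allow planners and controllers of low complexity, and they contrast this with the complexity of models with tires. Real tires are elastic, and their force builds up over a rolling distance of several decimeters. Yet an elastic tire can also be described by kinematic constraints, as in the theory of Keldysh [6] and in many transient tire models [7]. It is therefore natural to ask which vehicles remain flat when the rigid wheel is replaced by such a tire.

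The closest earlier results concern steady-state tires. Fuchshumer, Schlacher and Rittenschober [8] proved that the velocity equations of the single track model, without position and heading, are flat. Peters, Frazzoli and Iagnemma [9] used the position of the center of percussion as an output, which leaves the yaw motion as internal dynamics; see also [10]. For the related model of a surface vessel with linear damping, flatness was established recently by Klotz and Vassiliou [11]. We know of no published result that decides flatness when the tire has states of its own.

The difficulty is that a flat output may involve derivatives of arbitrarily high order. The ruled manifold criterion of Rouchon [12] and Sluis [13] applies at all orders, but every model in our class passes it. For systems that pass, even lower bounds on the order require considerable work [14].

The first contribution of this paper is a necessary and sufficient condition for flatness (Theorem 1). It covers nonholonomic tire laws with any number of states, under the analyticity, completeness and relaxation assumptions of Section 3.2. In mechanical terms, the memory of the tire must be determined by the path of the center of percussion alone, and it must obey kinematics of the same type as a chain of trailers. If this fails, there is no explicit parametrization of any order, even a non-invertible one.

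The second contribution is the classification of the one-state tires in this class (Theorem 2). The usual relaxation-length model is never flat. However, there is a unique tire law with the same linearization that is flat when

$$J_{\rm G}=m\,(l-d)\,(d-\sigma-h),\tag{1}$$

and no such law for any other yaw inertia $J_{\rm G}$. Here $m$ is the mass, $l$ is the wheelbase, and $d$ is the distance from the rear axle to the center of mass.

The third contribution is a test that uses only the linearized tire (Theorem 3). It is necessary for flatness within the class. When a controllable linear tire passes it, we construct a nonlinear tire law near straight rolling that has this linearization and makes the vehicle flat.

Section 2 introduces the tools and Section 3 the models. Sections 4 and 5 begin with the results and give the proofs in subsections. In Section 6 we discuss motion planning and further tire laws, and we conclude in Section 7.

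## 2 Explicit Parametrization of Control Systems

In this section we fix the definitions and recall Hilbert's method of varying the highest derivative [1]. The reader may consult [3, 14, 15] for background.

### 2.1 Flatness and Parametrizations

Consider a control system $\dot x=g(x,U)$. Let $y_1,\dots,y_M$ be free functions of time, where $M$ is arbitrary. We treat $t$ and the derivatives $y_j^{(k)}$ as independent coordinates. All functions are smooth and depend on finitely many of these coordinates. The total time derivative is denoted by a dot or by $D$.

An *explicit parametrization* is a choice of $x$ and $U$ as such functions on a nonempty open set $\mathcal O$, with two properties:

- The equation $\dot x=g(x,U)$ holds identically.
- The components of $x$, $U$ and $\dot U$ have linearly independent differentials with respect to the $y_j^{(k)}$.

The second property says that the formulas describe general motions. By Sard's theorem, it holds on some open set whenever the formulas produce all solutions near a given one. This is the case for systems that are linearizable by regular dynamic feedback.

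The system is *flat* near a point if its solutions there are in one-to-one correspondence with free functions $y_j$, and both directions of the correspondence are given by functions of finitely many derivatives. A flat system has an explicit parametrization.

We shrink $\mathcal O$ whenever it is convenient. The values of $(x,U,\dot U)$ always fill an open set.

### 2.2 Highest Derivatives

Single out one free function $y=y_j$. Put $\xi_k=\partial/\partial y^{(k)}$ and $\xi_{-1}=0$, so that

$$[\xi_k,\xi_i]=0,\qquad [\xi_k,D]=\xi_{k-1}.\tag{2}$$

A function $\phi$ has *order at most $k$* if $\xi_i\phi=0$ for all $i>k$. Two rules follow from (2).

**(O1)** If $\phi$ has order at most $k$, then $\dot\phi$ has order at most $k+1$. Moreover, $\dot\phi$ is affine in $y^{(k+1)}$, with slope $\xi_k\phi$.

**(O2)** If $\dot\phi$ has order at most $k$, where $k\ge0$, then $\phi$ has order at most $k-1$.

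### 2.3 Driftless Systems

Let $\Delta_0$ be an analytic distribution of rank two on a connected manifold of dimension $n$, and let $\Delta_{k+1}=\Delta_k+[\Delta_k,\Delta_k]$. The *Goursat condition* requires that, at generic points,

$$\operatorname{rank}\Delta_k=k+2,\qquad k=0,\dots,n-2.\tag{3}$$

Under (3), the driftless system $\dot x\in\Delta_0$ can be put in chained form near generic points, and hence it is flat on an open dense set [2, 16]. The converse is also due to Cartan and to Martin and Rouchon. We include a proof because we allow any number of free functions.

**Lemma 1.** *Suppose that $\dot x\in\Delta_0$ is satisfied by functions $x$ on $\mathcal O$ whose $n$ components have independent differentials. Then (3) holds.*

*Proof.* We work where all ranks are constant and use induction on $n$. A first integral of $\Delta_0$ would not depend on any $y_j^{(k)}$ by (O2), contrary to independence. Thus the ranks increase strictly until they reach $n$. This settles $n\le3$, so let $n\ge4$. Then $\Delta_1$ has rank three.

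If a one-form $\vartheta$ annihilates $Yx$ and $Zx$ identically, where $Y,Z\in\{D,\xi_k\}$, then

$${\rm d}\vartheta(Yx,Zx)=-\vartheta([Y,Z]x).\tag{4}$$

Take a free function on which $x$ depends, let $r$ be the order of $x$, and shrink $\mathcal O$ so that $\xi_rx\neq0$ and $\dot x\ne0$. By (O1), $\xi_rx=\xi_{r+1}\dot x\in\Delta_0$.

Suppose that $\xi_rx$ is parallel to $\dot x$ throughout $\mathcal O$. If $\xi_kx$ is parallel to $\dot x$, then (4) for the pair $\xi_k,D$ gives $\xi_{k-1}x\in\Delta_0$. Since $\Delta_0$ is not involutive, (4) for the pair $\xi_r,\xi_{k-1}$ then shows that $\xi_{k-1}x$ is parallel to $\dot x$. Hence all $\xi_kx$ are parallel to $\dot x$. This cannot happen for every free function, because the differential of $x$ has rank $n$.

We may therefore assume that $\xi_rx$ and $\dot x$ span $\Delta_0$. Now (4) for $\xi_r,D$ shows that $\xi_{r-1}x$ lies in $\Delta_1$ but not in $\Delta_0$. If $\vartheta$ annihilates $\Delta_1$, then ${\rm d}\vartheta$ vanishes on $\Delta_0$, and ${\rm d}\vartheta(\xi_rx,\xi_{r-1}x)=0$ by (4). Thus all these two-forms have a common kernel line in $\Delta_1$.

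It follows that $\Delta_2$ has rank four and that the kernel is a Cauchy characteristic line field of $\Delta_1$. On the local quotient by this line field, $\Delta_1$ induces a distribution of rank two. The projection of $x$ satisfies the hypothesis in dimension $n-1$, and induction gives (3). ∎

## 3 Single Track Models

In this section we set up the equations of motion and categorize the tire models. The vehicle parameters are denoted as in [5].

### 3.1 Modeling the Vehicle Body

Let R and F be the centers of the rear and front axles, and let G be the center of mass, with $0<d<l$. Denote the yaw angle by $\psi$, the yaw rate by $\omega$, the longitudinal velocity by $u>0$, and the lateral velocity of G by $v_{\rm G}$. Then

$$\begin{aligned}m(\dot u-v_{\rm G}\omega)&=X,\\ m(\dot v_{\rm G}+u\omega)&=Y_{\rm F}+Y_{\rm R},\\ J_{\rm G}\dot\omega&=(l-d)Y_{\rm F}-d\,Y_{\rm R}+M_{\rm R}.\end{aligned}\tag{5}$$

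Here $Y_{\rm R}$ and $M_{\rm R}$ are the lateral force and the aligning moment of the rear tire. As in [9], we take forces as inputs. These are the total longitudinal force $X$ and the lateral force $Y_{\rm F}$ at F, produced by the drivetrain and the steering. Load transfer and the front aligning moment are neglected.

Following [8, 9], we use the center of percussion H associated with the front axle. It lies on the vehicle axis, at the signed distance

$$p=d-\frac{J_{\rm G}}{m(l-d)}\tag{6}$$

ahead of R. Let $z=z_1+{\rm i}z_2$ be its position and $w=v_{\rm G}-(d-p)\omega$ its lateral velocity. The lateral velocity of R is then $v=w-p\omega$. Eliminating $Y_{\rm F}$ from (5) yields

$$\dot w+u\omega=f,\qquad f:=\frac{l\,Y_{\rm R}-M_{\rm R}}{m(l-d)}.$$

### 3.2 Modeling Elastic Tires

The deformation of the rear tire is a point $q$ of a connected analytic manifold $\mathcal Q$ of dimension $N\ge1$. It obeys the kinematic constraints

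$$\dot q=u\,a(q)+v\,b(q)+\omega\,c(q),\tag{7}$$

and it determines the force and the moment, so that $f=f(q)$. We make two assumptions.

**(T1)** The vector fields $a,b,c$ are analytic, and $c-pb$ is complete for every real $p$.

**(T2)** The field $a$ has a zero $q_0$ at which its Jacobian $A$ is Hurwitz. The model is used on a connected open neighborhood $\mathcal N$ of $q_0$ that is forward invariant under $a$ and is attracted to $q_0$. On $\mathcal N$, the function $f$ is analytic and not constant.

Assumption (T1) says that the deformation stays defined when the standing vehicle is turned about any point of its axis. It holds for analytic fields on a compact manifold, and for analytic fields of linear growth on $\mathbb R^N$. Assumption (T2) says that the tire relaxes when it rolls straight.

With $c_{\rm H}:=c-pb$, the model becomes

$$\begin{aligned}\dot z&=(u+{\rm i}w)\,{\rm e}^{{\rm i}\psi},&\dot\psi&=\omega,\\ \dot w&=f(q)-u\omega,&\dot q&=u\,a+w\,b+\omega\,c_{\rm H}.\end{aligned}\tag{8}$$

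Its state is $x=(z,\psi,w,q)$ and its input is $U=(u,\omega)$. By (5), the forces $(X,Y_{\rm F})$ and the accelerations $(\dot u,\dot\omega)$ determine each other. Hence the force-driven vehicle is flat exactly when (8) is flat.

### 3.3 Model Categorizations

The most common models have linear deformation dynamics,

$$\dot q=uAq+v\,b_0+\omega\,c_0,\tag{9}$$

with constant vectors $b_0,c_0$ and a possibly nonlinear force law $f$. The Keldysh model [6] has this form. So does the relaxation-length model [7]

$$\sigma\dot q+uq=v+h\omega,\tag{10}$$

where $q$ is the transient slip angle, $\sigma>0$, and $h=0$ for a single contact point. By the *linearization* of a general law (7) we mean (9) with $b_0=b(q_0)$ and $c_0=c(q_0)$.

Equation (10) has a geometric meaning, known from the stretched string model [7]. The leading edge P of the contact patch moves toward the point L of the wheel plane that lies $\sigma+h$ ahead of R. Let $\psi+q$ be the direction from P to L, and let $v_{\rm L}=v+(\sigma+h)\omega$. If the distance from P to L is held equal to $\sigma$, we obtain the *towed tire*

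$$\sigma(\dot q+\omega)=v_{\rm L}\cos q-u\sin q.\tag{11}$$

If instead the projection of this distance on the wheel plane is held equal to $\sigma$, we obtain

$$\sigma(\dot q+\omega)=(v_{\rm L}\cos q-u\sin q)\cos q.\tag{12}$$

Both laws satisfy (T1) on the circle. Both differ from (10) only by terms of third order in $(q,v,\omega)$. Table 1 summarizes the results for these models.

**Table 1.** Flatness of single track models. The last three rows assume (T2).

| Rear wheel | Law | Flat |
|---|---|---|
| Skate [4, 5] | $v=0$ | for every $J_{\rm G}$ |
| Linear deformation dynamics | (9), (10) | for no $J_{\rm G}$ |
| Towed tire | (11) | exactly when (1) holds |
| Constant projected distance | (12) | for no $J_{\rm G}$ |

## 4 Bicycle Models with Elastic Tires

In this section we characterize the flat models. Lie brackets are taken with the convention $[c,a]=(\partial_qa)\,c-(\partial_qc)\,a$.

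**Theorem 1.** *Assume (T1) and (T2). The following statements are equivalent.*

1. *The vehicle (8) has an explicit parametrization.*
2. *The vehicle (8) is flat on an open dense set.*
3. *The identities*

$$[c_{\rm H},a]=b,\qquad[c_{\rm H},b]=-a\tag{13}$$

*hold on $\mathcal Q$, and the distribution spanned by $\partial_{z_1}+a$ and $\partial_{z_2}+b$ on $\mathbb R^2\times\mathcal Q$ satisfies the Goursat condition (3).*

The force law does not appear in the criterion. For the linear dynamics (9) we have $[c_{\rm H},b]=0$ and $a=Aq$. Thus (13) fails for every force law and every mass distribution.

Moreover, for a given tire and given $m,l,d$, at most one value of $J_{\rm G}$ yields a flat vehicle. Indeed, if (13) held for two values of $p$, then $[a,b]=0$, and the Goursat condition would fail.

Statement 2 clearly implies statement 1. In Sections 4.1–4.3 we assume statement 1 and derive (13). Section 4.4 completes the proof.

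### 4.1 Rolling and Yawing

Choose a free function $y$ on which $x$ depends, and let $r$ be the order of $x$. Shrink $\mathcal O$ so that $\xi_rx\ne0$ and $\omega\neq0$. By (O1), the three functions

$$u={\rm Re}(\dot z\,{\rm e}^{-{\rm i}\psi}),\qquad\omega=\dot\psi,\qquad u\omega=f(q)-\dot w$$

are affine in $y^{(r+1)}$. Hence $(\xi_{r+1}u)(\xi_{r+1}\omega)=0$. The two factors cannot both vanish, since $\xi_{r+1}\dot x=\xi_rx\neq0$. After shrinking $\mathcal O$, we are in one of two cases:

- *Rolling case:* $\xi_{r+1}u\neq0$, and $\omega$ has order at most $r$.
- *Yawing case:* $\xi_{r+1}\omega\ne0$, and $u$ has order at most $r$.

So far this is the argument behind the ruled manifold criterion [12, 13]. We now go one derivative lower. Put $\tau=y^{(r)}$ and denote $\xi_r$ by a prime. A *segment* is an open piece of a line in $\mathcal O$ along which only $\tau$ varies. By (O1), a function of order at most $r-1$ is constant on each segment, and its time derivative is affine in $\tau$.

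### 4.2 The Rolling Case

**Lemma 2.** *Under (T2), the rolling case does not occur.*

*Proof.* Define $s+{\rm i}\eta=z\,{\rm e}^{-{\rm i}\psi}$. Then

$$\dot s=u+\eta\omega,\qquad\dot\eta=w-s\omega,\qquad f=\dot w+\omega\dot s-\eta\omega^2.\tag{14}$$

Both $\dot\psi$ and $\dot\eta$ have order at most $r$. By (O2), $\psi$ and $\eta$ have order at most $r-1$, so $\omega$ and $\dot\eta$ are affine in $\tau$. Comparing the coefficients of $y^{(r+1)}$ in (8) and (14) gives

$$s'\neq0,\qquad w'=-\omega s',\qquad q'=a(q)\,s'.\tag{15}$$

Thus $s$ is a coordinate on each segment, and $q$ follows the flow of $a$ with parameter $s$. We claim that $f$ is a rational function of $s$ on each segment.

Suppose first that $\omega'=0$ on $\mathcal O$. The slope $(\dot\eta)'=-2\omega s'$ is constant on segments, so $s$ is affine in $\tau$. The function $\chi=w+s\omega$ satisfies $\chi'=0$. Hence $\dot\chi$ and $\dot\omega$ are affine in $\tau$, and

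$$f=\dot\chi-s\dot\omega-\eta\omega^2$$

is a polynomial in $s$.

Otherwise, shrink $\mathcal O$ so that $\omega'\neq0$. Then $\dot\eta=\alpha+\beta\omega$, where $\alpha$ and $\beta$ have order at most $r-1$. With $S=s+\beta$ we have $w=\alpha+S\omega$, and (15) gives $S\omega'+2\omega S'=0$. Therefore $S\neq0$, and $\chi=S^2\omega$ has order at most $r-1$. Substituting $\omega=\chi/S^2$ and $w=\alpha+\chi/S$ into (14) yields

$$f=\dot\alpha+\frac{\dot\chi}{S}-\omega\dot\beta-\eta\omega^2.$$

On a segment, $\dot\alpha,\dot\beta,\dot\chi$ are affine in $\tau$, and hence in $\omega=\chi/S^2$. This proves the claim.

Let $\Phi_s$ be the flow of $a$. For an open set of points $q\in\mathcal N$, the function $s\mapsto f(\Phi_s(q))$ is therefore rational near $s=0$. By analyticity, it is the same rational function for all $s\ge0$. By (T2), it tends to $f(q_0)$ exponentially, which for a rational function means that it is constant. Thus $f=f(q_0)$ on an open set, and hence on $\mathcal N$. This contradicts (T2). ∎

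### 4.3 The Yawing Case

Now the velocity $V=\dot z=(u+{\rm i}w){\rm e}^{{\rm i}\psi}$ has order at most $r$. Hence $z$ has order at most $r-1$, and $V$ is affine in $\tau$. Comparing the coefficients of $y^{(r+1)}$ in (8) gives

$$\psi'\ne0,\qquad w'=-u\psi',\qquad q'=c_{\rm H}(q)\,\psi'.\tag{16}$$

It follows that $V'=(u'-w\psi')\,{\rm e}^{{\rm i}\psi}$. The left side is constant on a segment, while the direction ${\rm e}^{{\rm i}\psi}$ rotates. Therefore $V'=0$.

Let $C_\psi$ be the flow of $c_{\rm H}$, and put $\hat q=C_{-\psi}(q)$. By (16), $\hat q'=0$. Thus $V$ and $\hat q$ have order at most $r-1$, and their time derivatives are affine in $\tau$. In these variables, (8) gives

$$\dot{\hat q}=\Theta(\psi;V,\hat q):=u\,(C_\psi^*a)(\hat q)+w\,(C_\psi^*b)(\hat q),\tag{17}$$

$${\rm Im}\big(\dot V{\rm e}^{-{\rm i}\psi}\big)=f\big(C_\psi(\hat q)\big).\tag{18}$$

Here $u+{\rm i}w=V{\rm e}^{-{\rm i}\psi}$, and the star denotes the pullback of vector fields. Let $\Theta_k$ be a component of $\Theta$ in a chart around $\hat q$.

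**Lemma 3.** *On each segment there are constants $\delta_1,\dots,\delta_4$, with $(\delta_1,\delta_2)\neq0$, such that*

$$(\delta_1\cos\psi+\delta_2\sin\psi)\,\Theta_k=\delta_3\cos\psi+\delta_4\sin\psi.\tag{19}$$

*Proof.* The statement is clear if $\Theta_k$ is constant on the segment. Otherwise, $\Theta_k$ is an affine function of $\tau$ with nonzero slope, on this segment and on all nearby ones. Hence $\dot V=E_0+\Theta_kE_1$, where $E_0,E_1\in\mathbb C$ are constant on each segment. Equation (18) becomes

$${\rm Im}\big((E_0+\Theta_kE_1)\,{\rm e}^{-{\rm i}\psi}\big)=f\big(C_\psi(\hat q)\big).\tag{20}$$

This is linear in the four real components of $E_0,E_1$. Up to sign, its coefficients are

$$\cos\psi,\quad\sin\psi,\quad\Theta_k\cos\psi,\quad\Theta_k\sin\psi.$$

Suppose that these functions are linearly independent on the segment. Then there are four angles on the segment at which (20) forms a nonsingular linear system. Nearby segments attain the same four angles, and the system stays nonsingular. Its entries depend only on $(V,\hat q)$, so $E_0$ and $E_1$ are smooth functions of $(V,\hat q)$.

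Consequently, $\dot u-w\omega={\rm Re}(\dot V{\rm e}^{-{\rm i}\psi})$ is a smooth function of $(V,\hat q,\psi)$ on an open subset of $\mathcal O$. This makes $\dot u$ a function of $(x,U)$, contrary to the definition of a parametrization. Hence the four functions are dependent, which is (19). ∎

Fix $V$ and $\hat q$. By (T1), $\Theta_k$ is analytic in $\psi$ on the whole real line, so (19) holds for all $\psi$. At a zero of $\delta_1\cos\psi+\delta_2\sin\psi$, the right side must also vanish. The two trigonometric factors are therefore proportional, and $\Theta_k$ does not depend on $\psi$.

Since $\partial_\psi u=w$ and $\partial_\psi w=-u$ at fixed $V$, differentiating (17) gives

$$\partial_\psi\Theta=C_\psi^*\Big(u\big([c_{\rm H},a]-b\big)+w\big([c_{\rm H},b]+a\big)\Big).\tag{21}$$

This vanishes for an open set of values of $(q,u,w)$. Hence (13) holds on an open subset of $\mathcal Q$, and by analyticity on all of $\mathcal Q$.

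### 4.4 Reduction to a Driftless System

Assume (13). By (21), $\Theta$ may be evaluated at $\psi=0$. Writing $V=V_1+{\rm i}V_2$, every motion of the vehicle satisfies

$$\dot z=V,\qquad\dot{\hat q}=V_1\,a(\hat q)+V_2\,b(\hat q).\tag{22}$$

This is the driftless system of the distribution in statement 3. The map $x\mapsto(z,\hat q)$ is a submersion. Thus an explicit parametrization of the vehicle meets the hypothesis of Lemma 1, and the Goursat condition follows. This proves that statement 1 implies statement 3.

Conversely, assume statement 3. Consider a point at which

$$\dot u-w\omega+{\rm d}f(c_{\rm H})\neq0.\tag{23}$$

Up to sign, this expression is the $\psi$-derivative of the difference between the two sides of (18). Hence (18) determines $\psi$ locally as a function of $(\hat q,\dot V)$. The remaining variables are

$$q=C_\psi(\hat q),\qquad u+{\rm i}w=V{\rm e}^{-{\rm i}\psi},\qquad\omega=\dot\psi.$$

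These formulas turn every nearby solution of (22) into a solution of (8), and they invert the passage from (8) to (22). System (22) is flat on an open dense set by Section 2.3, and (23) also holds on an open dense set. This gives statement 2 and proves Theorem 1. ∎

## 5 Bicycle Models with Towed Tires

In this section we turn the criterion into conditions on measurable parameters, and we construct the flat models.

**Theorem 2.** *Let $N=1$, assume (T1) and (T2), and let the linearization of the tire be (10). The vehicle has an explicit parametrization if and only if (1) holds and, in a suitable coordinate near $q_0$, the tire is the towed tire (11). For the towed tire under (1), the position of the leading edge,*

$$P=z-\sigma\,{\rm e}^{{\rm i}(\psi+q)},\tag{24}$$

*is a flat output wherever $\dot P\neq0$ and (23) holds.*

**Theorem 3.** *Let $N\ge1$ be arbitrary.*

*(a) Under (T1) and (T2), an explicit parametrization can exist only if the linearization satisfies*

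$$A\,(c_0-p\,b_0)=b_0.\tag{25}$$

*(b) Let $A$ be Hurwitz, let $(A,b_0)$ be controllable, and let (25) hold. Then there is an analytic tire law (7), defined near $q=0$ and with linearization (9), that makes the vehicle flat for every smooth force law. The flat output is the position of a point of the plane. It is valid wherever $q$ and $w/u$ are small and (23) holds.*

The law in part (b) is local, and we do not claim that it extends to one satisfying (T1).

Condition (25) has a simple meaning. Let H move along a straight line while the body yaws by a small angle, so that $w=-u\psi$. Then (25) says that $q=(c_0-pb_0)\psi$ solves (9). In other words, the tire responds to yawing about H without lag.

### 5.1 The Linear Condition

Evaluate the first identity of (13) at $q_0$, where $a$ vanishes. This gives (25) and proves Theorem 3(a).

For (10), we have $A=-1/\sigma$, $b_0=1/\sigma$ and $c_0=h/\sigma$. Thus (25) reads $p=\sigma+h$, which is (1) by (6).

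### 5.2 Tires with One State

Suppose that a parametrization exists. By Section 5.1, $p=\sigma+h$ and $c_{\rm H}(q_0)=-1$. Choose the coordinate $q$ so that $q_0=0$ and $c_{\rm H}=-\partial_q$. Then (13) becomes

$$\frac{{\rm d}a}{{\rm d}q}=-b,\qquad\frac{{\rm d}b}{{\rm d}q}=a,$$

with $a(0)=0$ and $b(0)=1/\sigma$. Hence $a=-\sin q/\sigma$ and $b=\cos q/\sigma$. Since $w=v_{\rm L}$, this is (11).

Conversely, (11) with $p=\sigma+h$ satisfies (13), and these identities extend to $\mathcal Q$ by analyticity. The Goursat condition holds because $[a,b]=1/\sigma^2\neq0$. Thus Theorem 1 applies.

To identify the flat output, put $\theta=\psi+q$. Equation (11) states that $\sigma\dot\theta={\rm Im}(\dot z\,{\rm e}^{-{\rm i}\theta})$. Equivalently, $\dot P$ is parallel to ${\rm e}^{{\rm i}\theta}$. Hence $\dot P\ne0$ determines $\theta$ locally, and (24) determines $z$. Under (23), the equation

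$${\rm Im}\big(\ddot z\,{\rm e}^{-{\rm i}\psi}\big)=f(\theta-\psi)\tag{26}$$

determines $\psi$, and the other variables follow as in Section 4.4. This proves Theorem 2. ∎

For the law (12), condition (25) again forces $c_{\rm H}=-\partial_q$. Then $[c_{\rm H},a]=\cos2q/\sigma$, whereas $b=\cos^2q/\sigma$. So (13) fails, which completes Table 1.

### 5.3 Tires with Several States

We now prove Theorem 3(b). For $N=1$, rescale $q$ and use the towed tire. For $N\geq2$, write

$$\det(I-\lambda A^{-1})=1+\pi_1\lambda+\dots+\pi_N\lambda^N,$$

where $\pi_N\ne0$, and put $\mu=\pi_2q_2+\dots+\pi_Nq_N$. With $w=v-p\omega$, define the tire by

$$\begin{aligned}&\dot q_1=\nu q_2-\omega,\qquad\dot q_j=\nu q_{j+1}\quad(2\le j<N),\\ &(u+{\rm i}w)\,{\rm e}^{-{\rm i}q_1}=\nu(1-\mu q_2)+{\rm i}\,(\pi_1\nu q_2+\dot\mu).\end{aligned}\tag{27}$$

Near $q=0$, the real part of the last equation determines $\nu$, and the imaginary part determines $\dot q_N$. Both are linear in the velocities, so (27) has the form (7). Its linearization is

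$$\begin{aligned}&\dot q_1=uq_2-\omega,\qquad\dot q_j=uq_{j+1}\quad(2\le j<N),\\ &\pi_N\dot q_N=w-u\,(q_1+\pi_1q_2+\dots+\pi_{N-1}q_N).\end{aligned}$$

The coefficients of $u$ and $w$ form a controllable companion pair with the characteristic polynomial of $A$. A linear change of $q$ therefore turns this pair into $(A,b_0)$. The companion model satisfies (25), so the same change turns the coefficient of $\omega$ into $A^{-1}b_0=c_0-pb_0$. Thus the linearization is (9).

Put $\theta=\psi+q_1$ and $P=z-(\pi_1+{\rm i}\mu)\,{\rm e}^{{\rm i}\theta}$. Then (27) gives $\dot P=\nu\,{\rm e}^{{\rm i}\theta}$, with $\nu>0$ for small $q$ and $w/u$. Hence $\theta$ is the direction of the track of $P$, and $q_2,\dots,q_N$ are its curvature and the successive arclength derivatives of the curvature. These determine $z$. Under (23), the equation

$${\rm Im}\big(\ddot z\,{\rm e}^{-{\rm i}\psi}\big)=f(\theta-\psi,q_2,\dots,q_N)$$

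determines $\psi$. Every nearby curve $P(t)$ yields a solution in this way, so $P$ is a flat output. This proves Theorem 3. ∎

## 6 Discussion

In this section we give the resulting planner, interpret condition (1), and treat two common tire laws outside the assumptions of Theorem 1.

### 6.1 Motion Planning

Consider the towed tire under (1). Suppose that the force and the moment are proportional to the lateral deflection $\sigma\sin q$, so that $f=-k\sin q$ with $k>0$. Let P follow a path with direction $\theta$ and curvature $\kappa$, at the speed $\nu(t)>0$. Differentiating (24) twice gives $\ddot z=(a_1+{\rm i}a_2)\,{\rm e}^{{\rm i}\theta}$, where

$$a_1=\dot\nu-\sigma\nu^2\kappa^2,\qquad a_2=\nu^2\kappa+\sigma\frac{\rm d}{{\rm d}t}(\nu\kappa).$$

For $a_1>-k$, equation (26) has the solution

$$\psi=\theta+\arctan\frac{a_2}{k+a_1}.\tag{28}$$

The forces $X$ and $Y_{\rm F}$ then follow from (5) by differentiation. This feedforward law is exact for the model, including side slip, tire relaxation and varying speed. It is regular in straight running, and no differential equation has to be integrated.

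### 6.2 The Mass Distribution

As $\sigma,h\to0$, condition (1) becomes $J_{\rm G}=md(l-d)$, the classical condition of dynamic index one. For the vehicle of [5], with $m=1770$ kg, $l=2.57$ m, $d=1.54$ m and $J_{\rm G}=1343$ kg m², formula (6) gives $p\approx0.80$ m. This has the order of magnitude of $\sigma+h$ for passenger car tires.

The length $\sigma+h$ is familiar from shimmy theory. It is the caster length that forms a stability boundary for a towed wheel with a stretched string tire [7, 17]. Condition (1) places the center of percussion at the kingpin of that caster.

The construction also accommodates the memory of the whole contact patch. Suppose that P obeys (11), that the contact line is the last stretch of length $2h$ of its track, and that $f$ depends on this arc and on the pose of the wheel. Under (1), the track still determines $z$, and (26) is still a scalar equation for the current yaw angle. We make no claim of necessity for such infinite-dimensional models.

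### 6.3 Other Tire Laws

The proofs of Lemmas 2 and 3 do not need completeness. Moreover, (19) makes $\Theta_k$ a rational function of $\tan\psi$. This excludes two further models. In both, we take the characteristic $\Gamma$ to be analytic on an interval.

The first is a carcass spring in series with a slipping contact, $\dot q=v-u\,\Gamma(q)$, which we assume to satisfy (T2). Lemma 2 excludes the rolling case. In the yawing case, $\Theta=V_1\alpha(\psi)+V_2\beta(\psi)$ with

$$\beta\cos\psi-\alpha\sin\psi=1.$$

Since $V$ ranges over an open set, Lemma 3 makes both $\alpha$ and $\beta$ rational in $\tan\psi$. Then $1/\cos\psi$ would be rational in $\tan\psi$, which is false.

The second is the force lag model $\sigma\dot q=u\,(\Gamma(v/u)-q)$, $f=q$, where $\Gamma$ is not affine. By (O1), $\dot q$ is affine in $y^{(r+1)}$. The right side is not affine in $u$, which excludes the rolling case. If $p\neq0$, it is not affine in $\omega$ either, which excludes the yawing case.

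If $p=0$, the proof of Lemma 3 applies with $\hat q=q$ and $\Theta=u\,(\Gamma(w/u)-q)/\sigma$. Subtracting the functions $\Theta$ for two nearby values of $q$ and the same $V$ shows that $u=V_1\cos\psi+V_2\sin\psi$ is rational in $\tan\psi$. This is again false. Hence neither model has an explicit parametrization, for any mass distribution.

## 7 Conclusion

Flatness was characterized for single track models whose rear tire obeys nonholonomic constraints satisfying (T1) and (T2). In this class, flatness and the existence of an explicit parametrization coincide, and both are decided by finitely many Lie brackets. Linear deformation dynamics always destroy the flatness of the rigid wheel model. For a tire with one state and linearization (10), flatness survives exactly when the leading edge of the contact patch is towed from the center of percussion.

Three questions remain open here. The first is whether new flat cases appear when time may be replaced by another independent variable, such as the path coordinate used in [5]. The second is whether $p=\sigma+h$ is necessary for tires with a distributed contact patch. The third is how load transfer, combined slip and carcass damping change the criterion for elastic tires.
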